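# Divergence of likelihood cross-validation for multivariate inverse Gaussian kernel smoothing on half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the convergence theory of the multivariate inverse Gaussian (MIG) kernel density estimator does not extend to the bandwidth that globally maximizes the likelihood cross-validation score. Assume that the target density has a finite second moment and lies in $L^q$ for some $q>1$, and let $R$ be the distance from an observation $X$ to the boundary. In every dimension, the $L^1$ error of the cross-validated estimator is almost surely unbounded if and only if $\mathsf E\{R^{-1}(1+\|X\|)^{-1}\}=\infty$. If the target is bounded away from zero near a boundary point and $R$ has a bounded density, then, with probability bounded away from zero, the selected bandwidth has exact order $n$ and the error has exact order $\sqrt n$. For bounded univariate targets with a positive limit at the origin, the limiting probability of divergence is expressed through a Poisson shot noise. It equals one when the mode is on the boundary, and the rescaled bandwidth has a limit law under an exponential moment condition. Smooth, compactly supported targets with arbitrarily large asymptotic error are also constructed. Finally, a closed-form penalty restores strong consistency when $\mathsf E(R^{-1/2})<\infty$.

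## 1. Introduction

### 1.1. Overview of the literature

Likelihood cross-validation (LCV), due to Habbema et al. (1974) and Duin (1976), selects the bandwidth that maximizes a leave-one-out log-likelihood. For classical kernel estimators on the line, its consistency is governed by the tails of the target. Chow et al. (1983) proved consistency for bounded, compactly supported targets. Schuster and Gregory (1981) showed that exponential tails already cause failure with compactly supported kernels. Hall (1987) and Broniatowski et al. (1989) analyzed the role of the tails in detail. The general optimality theorem of van der Laan et al. (2004) excludes leave-one-out validation. In these works the estimator is a probability density, so its $L^1$ error cannot exceed $2$.

Asymmetric kernel estimators, such as those of Chen (2000) and Scaillet (2004), generally do not integrate to one; see Hoffmann and Jones (2015). Lower bounds on the risk of estimators of this type are available for deterministic bandwidths (Bertin et al., 2023; Ouimet, 2026). In practice they are often tuned by LCV. A recent example is the Wishart kernel estimator of Belzile et al. (2025b), whose total mass is a nonrandom function of the bandwidth.

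### 1.2. Boundary observations and bandwidth selection on half-spaces

Belzile et al. (2025a) introduced the MIG kernel estimator to remove boundary bias on half-spaces. Their theory concerns deterministic bandwidth matrices tending to zero, while their simulations and data analysis also use LCV over all positive definite matrices. They report that the variability of the error sometimes grows with the sample size. They also remark that observations near the boundary take control of the LCV score when the mode is on the boundary (their Sections 3.2.5 and 3.2.6). No asymptotic analysis of this selector appears to have been published.

The MIG kernel has a scaling property that bears on these observations. Suppose that one observation lies at distance $r$ from the boundary, and take a bandwidth of order $1/r$. This observation then contributes a bump of width of order $1$ and height of order $1/(nr)$. When the target is positive on the boundary, the smallest $r$ is of order $1/n$. A single observation can therefore give the rest of the sample a higher likelihood than the true density does.

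### 1.3. Contributions and motivations

The first contribution is a sharp description of the resulting divergence. Theorem 2.1 gives its limiting probability, and the limit law of the bandwidth, in dimension one. In arbitrary dimension, Proposition 2.2 shows that the $L^1$ risk is infinite at fixed sample sizes for targets that are positive on the boundary. Theorem 2.3 gives the exact order of the bandwidth, and Theorem 2.4 gives a necessary and sufficient condition for the error to be unbounded. Unlike the classical failures of LCV, this one is not caused by the tails: it occurs for the uniform distribution.

The second contribution concerns remedies. Proposition 3.1 shows that assuming the target to be smooth and zero near the boundary does not ensure consistency. Theorem 3.2 shows that penalizing the total mass does, under a moment condition.

The main tool, Lemma C.2, bounds the leave-one-out score uniformly over all bandwidth matrices. It requires no smoothness of the target.

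### 1.4. Outline

Section 2 states the divergence results, first in dimension one and then in general. Section 3 treats the remedies, and Section 4 concludes. The proofs are in Appendices A and B, and the technical lemmas on which they rest are in Appendix C.

### 1.5. Notation and basic properties

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the $L^q$ norm, and $|H|$ for the determinant. The set of $d\times d$ positive definite matrices is $\mathcal S_{++}^d$. The $\mathcal N_d(0,\Sigma)$ density is $\phi_\Sigma$, while $\phi$ and $\Phi$ are the standard normal density and distribution function. Positive constants $c,C$ may change from line to line. The notation $Y_n\asymp_{\mathsf P}a_n$ means that $Y_n/a_n$ and $a_n/Y_n$ are bounded in probability.

After a rotation of the data and a rescaling of the bandwidth, the half-space can be taken to be $\mathcal H=\{x\in\mathbb R^d:x_1>0\}$, with normal vector $(1,0,\dots,0)^\top$. The MIG density with mean $\xi\in\mathcal H$ and scale matrix $H$, evaluated at $x\in\mathcal H$, is then
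$$k_H(\xi,x)=\frac{\xi_1}{x_1}\,\phi_{x_1H}(\xi-x).\tag{1.1}$$
Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\mathcal H$, and let $R,R_1,R_2,\dots$ be their first coordinates. Throughout, $b=H_{11}$.

**Definition 1.1 (Cross-validated MIG estimator).** Set
$$\hat f_{n,H}(\xi)=\frac1n\sum_{j=1}^nk_H(\xi,X_j),\qquad \hat f^{-i}_{n,H}(\xi)=\frac1{n-1}\sum_{j\ne i}k_H(\xi,X_j),$$
$$\mathrm{LCV}_n(H)=\frac1n\sum_{i=1}^n\ln\hat f^{-i}_{n,H}(X_i).$$
Let $\hat H_n$ be any measurable maximizer of $\mathrm{LCV}_n$ over $\mathcal S^d_{++}$. Write $\hat b_n=(\hat H_n)_{11}$ and $\hat f_n=\hat f_{n,\hat H_n}$.

This is method C of Belzile et al. (2025a). By Lemma C.1, a maximizer exists almost surely (a.s.) when $n\ge2d$.

Two properties follow directly from (1.1). First, with $Z$ standard normal, the total mass of the estimator is
$$M_n(H)=\int_{\mathcal H}\hat f_{n,H}=\frac1n\sum_{j=1}^nm(b/R_j),\tag{1.2}$$
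where $m(v)=\mathsf E(1+\sqrt vZ)_+=\Phi(v^{-1/2})+\sqrt v\,\phi(v^{-1/2})$. In particular,
$$\sqrt{v/(2\pi)}\le m(v)\le1+\sqrt v,\qquad M_n(H)-1\le\|\hat f_{n,H}-f\|_1\le M_n(H)+1.\tag{1.3}$$
Second, in the Loewner order,
$$H\preceq H'\preceq aH\quad\Longrightarrow\quad k_H\le a^{d/2}k_{H'}.\tag{1.4}$$

Most results use the following assumption.

**(A)** $\mathsf E\|X\|^2<\infty$, and $\|f\|_q<\infty$ for some $q>1$.

Under (A), Hölder's and Markov's inequalities give $\mathsf P(R\le r)\le Cr^c$. Hence $\ln R$ is integrable. So is $\ln f(X)$. Define
$$\mathcal E=\mathsf E\ln f(X),\qquad \bar f_H(\xi)=\mathsf E\,k_H(\xi,X),\qquad L(H)=\int f\ln\bar f_H,\qquad L^*=\sup_HL(H).$$

## 2. Divergence of the cross-validated estimator

### 2.1. The univariate case

Let $d=1$, so that $H=b$, and suppose that $\theta=f(0+)$ exists and is positive. Let $U_1<U_2<\cdots$ be the points of a Poisson process of rate $\theta$ on $(0,\infty)$. For $s,u,\lambda>0$, define
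$$\kappa(s,u)=\frac{s\,e^{-s^2/(2u)}}{\sqrt{2\pi u^3}},\qquad S(s)=\sum_{j\ge1}\kappa(s,U_j),\qquad \mathcal L(\lambda)=\int_0^\infty f(t)\ln S(t/\sqrt\lambda)\,\mathrm dt.$$
Put $\mathcal L^*=\sup_\lambda\mathcal L(\lambda)$ and $p=\mathsf P(\mathcal L^*>L^*)$.

**Theorem 2.1 (Limit law).** *Assume that $d=1$, $f$ is bounded, $\mathsf E(X^2)<\infty$, and $\theta=f(0+)>0$.*

*(a) One has $p>0$. Moreover, $p=1$ if and only if $L^*=\ln\theta$, which holds whenever $f\le\theta$.*

*(b) For every sufficiently large constant $b_0$, one has $\mathsf P(\hat b_n>b_0)\to p$. Conditionally on $\{\hat b_n>b_0\}$,*
$$\hat b_n\asymp_{\mathsf P}n,\qquad\|\hat f_n-f\|_1\asymp_{\mathsf P}\sqrt n.$$

*(c) If also $\mathsf E(e^{cX})<\infty$ for some $c>0$, then $\mathcal L$ has a.s. a unique maximizer $\Lambda\in(0,\infty)$, and $\hat b_n/n$ converges in distribution to $\Lambda\,\mathbf 1_{\{\mathcal L^*>L^*\}}$.*

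The bandwidth is thus either bounded or of order $n$, and intermediate orders have vanishing probability. When $L^*>\ln\theta$, both outcomes persist however large the sample is.

**Remark 2.1.** The uniform, exponential and half-normal densities satisfy all the assumptions, with $p=1$. For these targets, the proof also shows that $\hat f_n$ converges in distribution, locally uniformly, to $t\mapsto S(t/\sqrt\Lambda)$. This random function is built from the rescaled smallest observations, and it tends to $f(0+)$ as $t\to\infty$.

### 2.2. The multivariate case

The first result requires no regularity of $f$.

**Proposition 2.2 (Effect of one observation).** *Let $n\ge(d+2)^2$ and $N>0$. For almost every $(X_1,\dots,X_{n-1})$, there is $c>0$ such that all eigenvalues of $\hat H_n$ are at least $c/R_n$ whenever $\|X_n\|\le N$ and $R_n\le1$. If $\mathsf E(R^{-1}\mathbf 1_{\{\|X\|\le N\}})=\infty$, then*
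$$\mathsf E\|\hat f_n-f\|_1=\infty.$$

By contrast, (1.3) shows that every deterministic bandwidth has finite $L^1$ risk when $\mathsf E(R^{-1/2})<\infty$. The next theorem shows that the divergence is not confined to rare samples.

**Theorem 2.3 (Exact order).** *Assume (A). Suppose that, for some $\alpha\in(0,1]$ and $N,c_*,C_*>0$,*
$$\mathsf P(R\le r)\le C_*r^\alpha\ \text{ for all }r>0,\qquad\mathsf P(R\le r,\ \|X\|\le N)\ge c_*r^\alpha\ \text{ for all small }r>0.$$

*(a) One has $\|\hat H_n\|=\mathcal O_{\mathsf P}(n^{1/\alpha})$.*

*(b) If $\alpha<1$, then $\hat b_n\asymp_{\mathsf P}n^{1/\alpha}$.*

*(c) If $\alpha=1$, then $\|\hat f_n-f\|_1=\mathcal O_{\mathsf P}(\sqrt n)$ and, for some $c>0$,*
$$\liminf_{n\to\infty}\mathsf P\big(\hat b_n\ge cn,\ \|\hat f_n-f\|_1\ge c\sqrt n\big)>0.$$

**Remark 2.2.** Part (c) covers $F_1$, $F_2$ and $F_3$, three of the four simulation targets of Belzile et al. (2025a). Normalizing the estimator after selecting the bandwidth does not help. On the event in (c), bounds (A.3) and (C.5) below give $\int e^{-\|\xi\|^2}\hat f_n(\xi)\,\mathrm d\xi=\mathcal O_{\mathsf P}(1)$, whereas the total mass is of order $\sqrt n$. On that event, the $L^1$ error of the normalized estimator therefore tends to $2$ in probability.

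The targets for which the error is unbounded can be characterized exactly.

**Theorem 2.4 (Integral test).** *Assume (A), and let*
$$J=\int_{\mathcal H}\frac{f(x)}{x_1(1+\|x\|)}\,\mathrm dx.$$

*(a) If $J=\infty$, then $\limsup_n\|\hat f_n-f\|_1=\infty$ a.s.*

*(b) If $J<\infty$, then $\limsup_n\|\hat H_n\|$ and $\limsup_n\|\hat f_n-f\|_1$ are a.s. bounded by a nonrandom constant.*

## 3. Possible remedies

### 3.1. Restricting the target

A bounded error can still be arbitrarily large. The targets below vanish near the boundary and meet all the hypotheses of the mean integrated squared error expansion of Belzile et al. (2025a, Corollary 3.4).

**Proposition 3.1 (Smooth counterexamples).** *Under (A),*
$$\liminf_{n\to\infty}\|\hat f_n-f\|_1\ge e^{L^*-\mathcal E}-1\quad\text{a.s.}\tag{3.1}$$
*In particular, let $g$ be a $C^\infty$ density with compact support in $\mathcal H$, let $a\in(0,1/2)$ and $\varepsilon\in(0,1)$, and take*
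$$f(x)=(1-a)g(x)+a\varepsilon^{-1}g(x_1/\varepsilon,x_2,\dots,x_d).$$
*Then the right-hand side of (3.1) is at least $c\,\varepsilon^{-(1-2a)}-1$, where $c>0$ depends only on $g$ and $a$.*

### 3.2. Correcting the criterion

Subtracting the total mass from a log-likelihood is a familiar device. It is used in local likelihood estimation (Loader, 1999), and a version of it is part of the robust criterion of Wu (2019), which Belzile et al. (2025a) found to be more stable. Here the mass is given by (1.2), so no numerical integration is needed.

**Theorem 3.2 (Strong consistency).** *Assume (A) and $\mathsf E(R^{-1/2})<\infty$. If $\tilde H_n$ maximizes $\mathrm{LCV}_n(H)-M_n(H)$ over $\mathcal S^d_{++}$, then $\|\hat f_{n,\tilde H_n}-f\|_1\to0$ a.s.*

This covers every target in Theorem 2.1 and Theorem 2.3(c), as well as the examples in Proposition 3.1.

## 4. Conclusion and outlook

Boundary correction matters most for targets that are positive on the boundary. Under (A), the cross-validated MIG estimator has unbounded error for all such targets, so its asymptotic theory cannot be extended to this selector.

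The results concern the global maximizer of the score. A local search started at a small bandwidth may stop elsewhere, and no claim is made about any particular implementation. The analog of Theorem 2.1 for $d\ge2$ is not established here, nor is a rate of convergence for the corrected selector.

## Appendix A. Proofs of the divergence results

### A.1. Proof in the univariate case

The proof of Theorem 2.1 uses Theorem 2.3(a), which is proved independently in Appendix A.2. Its hypotheses hold here with $\alpha=1$.

**Step 1: endpoints of the two criteria.** In its second argument, $k_b(t,\cdot)$ is the density of the first time that $r+\sqrt b\,W(r)$ reaches $t$, where $W$ is a standard Brownian motion. Choose $r_0$ such that $f\ge\theta/2$ on $(0,r_0]$. Then, for $b\ge b_0>0$,
$$\tfrac12\theta\,\Phi\big(-t/\sqrt{b_0r_0}\big)\le\bar f_b(t)\le\|f\|_\infty.\tag{A.1}$$
The hitting time tends to zero in probability as $b\to\infty$, so $\bar f_b(t)\to\theta$. By dominated convergence, $L(b)\to\ln\theta$. Hence $\ln\theta\le L^*\le\ln\|f\|_\infty$.

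Let $\Pi(u)=\#\{j:U_j\le u\}$. Almost surely, $\Pi(u)/u$ is bounded and tends to $\theta$. The function $\kappa(s,\cdot)$ is a probability density, and $\kappa(s,s^2v)=s^{-2}\kappa(1,v)$. Integration by parts gives
$$S(s)=-\int_0^\infty s^{-2}\Pi(s^2v)\,\partial_v\kappa(1,v)\,\mathrm dv\longrightarrow\theta\qquad(s\to\infty).$$
Also, $S(s)/s$ has a finite positive limit at zero. Thus $S(s)/\min(s,1)$ lies between two positive random constants. It follows that $\mathcal L$ is continuous, $\mathcal L(0+)=\ln\theta$, and $\mathcal L(\infty)=-\infty$.

**Step 2: $\mathcal L^*>\ln\theta$ a.s.** Let $\chi(z)=z-1-\ln z\ge0$. Campbell's formula gives $\mathsf ES(s)=\theta$ and $\mathsf{Var}\,S(s)=\theta/(2\pi s^2)$. Hence $\int_1^\infty(S-\theta)^2<\infty$ a.s. Together with Step 1, this shows that $\Xi=\int_0^\infty\chi\{S(s)/\theta\}\,\mathrm ds$ is finite a.s.

Define $\psi(v)=\int_0^\infty z\phi(z)f(z\sqrt v)\,\mathrm dz$. This function is bounded, with $\psi(v)\le v^{-1/2}$ and $\psi(0+)=\theta/\sqrt{2\pi}$. Moreover,
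$$\int_0^\infty f(t)\kappa(t/\sqrt\lambda,u)\,\mathrm dt=\sqrt{\lambda/u}\;\psi(\lambda u).$$
Writing $\ln z=z-1-\chi(z)$, one obtains
$$\left|\frac{\mathcal L(\lambda)-\ln\theta}{\sqrt\lambda}-\frac1\theta\int_0^\infty\frac{\psi(\lambda u)}{\sqrt u}\{\mathrm d\Pi(u)-\theta\,\mathrm du\}\right|\le\|f\|_\infty\Xi.$$
The part of the integral over $(0,1]$ is bounded, uniformly in $\lambda$, by a finite random variable.

Take $\lambda_k=e^{-k\tau}$ for $k=1,\dots,K$, and let $\tau\to\infty$. The parts over $(1,\infty)$ have uniformly bounded integrands and covariances
$$\frac1\theta\int_1^\infty\psi(\lambda_ku)\psi(\lambda_lu)\frac{\mathrm du}u=\frac{\theta\tau}{2\pi}\min(k,l)+o(\tau).$$
By the central limit theorem for Poisson integrals, the vector with components
$$\{\mathcal L(\lambda_k)-\ln\theta\}\big/\sqrt{\lambda_k\theta\tau/(2\pi)}$$
converges in distribution to $(W(1),\dots,W(K))$. Therefore
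$$\mathsf P(\mathcal L^*\le\ln\theta)\le\mathsf P\{W(1)\le0,\dots,W(K)\le0\},$$
and the right-hand side tends to zero as $K\to\infty$. In view of Step 1, the set $\mathcal A$ of maximizers of $\mathcal L$ is a.s. a nonempty compact subset of $(0,\infty)$.

**Step 3: proof of (a).** Keeping only the first term of $S$ gives $\mathcal L(1/U_1)\ge\mathsf E\ln\{X\phi(X)\}-\ln U_1$. Hence $p>0$. By Step 2, $p=1$ if $L^*=\ln\theta$, and by Step 1 this equality holds when $f\le\theta$.

Conversely, suppose that $e^{L^*}>\theta$, and put $S_A(s)=\sum_{U_j>A}\kappa(s,U_j)$. One has $S_A\le S$, and $S_A\to0$ uniformly on bounded intervals as $A\to\infty$. Because $S(s)\to\theta$, the event $\{\sup_sS_A(s)<e^{L^*}\}$ has positive probability for large $A$. It is independent of $\{U_1>A\}$, and the two events together imply $\mathcal L^*<L^*$. Thus $p<1$.

**Step 4: absence of ties.** The argument differentiates with respect to the data, in the spirit of Cox (2020). Put $g_\lambda(s)=\sqrt\lambda f(s\sqrt\lambda)$, so that $\mathcal L(\lambda)=\int g_\lambda\ln S$. Then
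$$\frac{\partial\mathcal L(\lambda)}{\partial U_j}=\frac{h_\lambda(1/U_j)}{(8\pi U_j^5)^{1/2}},\qquad h_\lambda(v)=\int_0^\infty\frac{s\,g_\lambda(s)}{S(s)}(s^2v-3)e^{-s^2v/2}\,\mathrm ds.$$
For a compact interval $I\subset(0,\infty)$, let $\mathcal L_I=\max_I\mathcal L$. Given the other points, $U_j$ has a density and $\mathcal L_I$ is locally Lipschitz in $U_j$. Hence $\partial\mathcal L_I/\partial U_j$ exists a.s., and it then equals $\partial\mathcal L(\lambda)/\partial U_j$ at every maximizer $\lambda\in I$.

The derivative of a locally Lipschitz function vanishes almost everywhere on each level set. So, a.s. on $\{\mathcal L_I=L^*\}$, one has $h_\lambda(1/U_j)=0$ for all $j$. This is impossible, because $h_\lambda(0+)<0$. Exhausting $(0,\infty)$ by compact intervals gives $\mathsf P(\mathcal L^*=L^*)=0$.

Now assume an exponential moment, and let $I,I'$ be disjoint compact intervals with maximizers $\lambda,\lambda'$. By the same reasoning, a.s. on $\{\mathcal L_I=\mathcal L_{I'}\}$, the function $h_\lambda-h_{\lambda'}$ vanishes at every $1/U_j$. It is $C^\infty$ on $[0,\infty)$, so all its derivatives vanish at zero.

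The Taylor coefficients of $(z-3)e^{-z/2}$ are $-(2k+3)(-1/2)^k/k!\ne0$. Hence all even moments of $s\{g_\lambda(s)-g_{\lambda'}(s)\}/S(s)$ vanish. Its even extension has an exponential moment and only zero moments, so it vanishes almost everywhere. This is impossible, because $g_\lambda$ and $g_{\lambda'}$ have different means. Taking intervals with rational endpoints shows that $\mathcal A$ is a.s. a singleton.

**Step 5: bandwidths of order $n$.** Let $F$ be the distribution function of $X$. Realize the order statistics as $X_{(j)}=F^{-1}(U_j/U_{n+1})$, which preserves their law for each $n$. Almost surely, $nX_{(j)}\to U_j$ for each $j$, and $nX_{(j)}\ge cj$ for all $j\le n$, with a random $c>0$. By dominated convergence,
$$\hat f_{n,n\lambda}(t)=\sum_{j=1}^n\frac{t}{\sqrt{2\pi\lambda(nX_{(j)})^3}}\exp\left\{-\frac{(t-X_{(j)})^2}{2\lambda nX_{(j)}}\right\}\longrightarrow S(t/\sqrt\lambda),$$
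uniformly on compact subsets of $(0,\infty)^2$.

The term removed when leaving out $X_i$ is $n^{-1}(2\pi n\lambda X_i)^{-1/2}$, which is negligible for $X_i$ in a compact set. For $\lambda$ in a compact interval $I$, the same series gives
$$c\,te^{-Ct^2}\le\hat f^{-i}_{n,n\lambda}(t)\le Ct,$$
with random constants free of $n\ge2$, $i$ and $t$. For the lower bound, keep one of the first two terms. Since $|\ln X|+X^2$ is integrable and the empirical measure converges weakly,
$$\sup_{\lambda\in I}|\mathrm{LCV}_n(n\lambda)-\mathcal L(\lambda)|\to0\quad\text{in probability}.$$

**Step 6: smaller bandwidths.** It is shown next that, for all $b_0,\gamma>0$ and all small enough $\varepsilon>0$,
$$\limsup_{n\to\infty}\mathsf P\Big\{\sup_{b_0\le b\le\varepsilon n}\mathrm{LCV}_n(b)>\sup_{b\ge b_0}L(b)+\gamma\Big\}\le\gamma.\tag{A.2}$$
By (1.4), restricting $b$ to the grid $b_j=b_0e^{j\gamma}\le e^\gamma\varepsilon n$ costs at most $\gamma/2$. For $\eta>0$,
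$$\mathrm{LCV}_n(b)\le\frac1n\sum_i\ln\{\eta+\bar f_b(X_i)\}+\frac1{n\eta}\sum_i|\hat f^{-i}_{n,b}(X_i)-\bar f_b(X_i)|.$$
By (A.1), one can fix $\eta$ so that the first average has mean at most $L(b)+\gamma/8$ for all $b\ge b_0$. Its summands are bounded, so it is within $o_{\mathsf P}(1)$ of its mean at all $\mathcal O(\ln n)$ grid points simultaneously.

Treating $r\ge t/2$ and $r<t/2$ separately gives $\sup_rk_b(t,r)\le C\{(bt)^{-1/2}+b/t^2\}$, as in Belzile et al. (2025a, Lemma C.1). Consequently,
$$\mathsf E|\hat f_{n-1,b}(t)-\bar f_b(t)|\le C\min\Big[1,\big\{\sup_rk_b(t,r)/n\big\}^{1/2}\Big]\le Cn^{-1/4}\{(bt)^{-1/8}+b^{1/4}t^{-1/2}\}.$$
The second average therefore has mean at most $C(b/n)^{1/4}$. These means sum to at most $C\varepsilon^{1/4}$ over the grid, and Markov's inequality proves (A.2).

For $b\le b_0$, use (C.3), (1.3), and the inequality $\mathcal E\le L^*$ from Lemma C.4. They give $\sup_{b\le b_0}\mathrm{LCV}_n(b)\le L^*+\gamma$ with probability tending to one, provided that $b_0$ is small.

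**Step 7: conclusion.** By Theorem 2.3(a), $\hat b_n/n$ is bounded in probability. On $\{\mathcal L^*>L^*\}$, Steps 5 and 6 show that its distance to $\mathcal A$ tends to zero in probability.

By Step 4, only the event $\{\mathcal L^*<L^*\}$ remains. It is null unless $L^*>\ln\theta$, in which case $\sup_{b\ge b_0}L(b)<L^*$ for all large $b_0$. By Lemma C.4, the maximal score is at least $L^*-o_{\mathsf P}(1)$. Step 5 and (A.2) then give $\mathsf P(\mathcal L^*<L^*,\ \hat b_n>b_0)\to0$.

This proves the assertions about $\hat b_n$ in (b) and (c). The order of the error follows from (1.2), (1.3) and $\mathsf E(X^{-1/2})<\infty$. ∎

### A.2. Proofs in the multivariate case

#### A.2.1. Proof of Proposition 2.2

Condition on $X_1,\dots,X_{n-1}$. Constants may depend on these points and on $n$ and $N$. Write $r=R_n$ and $P(H)=\exp\{n\,\mathrm{LCV}_n(H)\}$.

At $H=I_d/r$, the first $n-1$ factors of $P(H)$ are at least $c/r$, and the last is at least $cr^{1+d/2}$. Hence $P(I_d/r)\ge cr^{2+d/2-n}$.

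Now let $H$ have smallest eigenvalue $\mu$, with unit eigenvector $v$, and suppose that $\lambda=r\mu\le1$. Apply Lemma C.1(a) to the first $n-1$ points. Of the separated points, at most one has its projection within distance less than $\sigma_{n-1}/2$ of $v^\top X_n$. So all but at most $2d$ indices $i<n$ satisfy $|v^\top(X_i-X_j)|\ge c$ for every $j\le n$, $j\ne i$. For these indices, the inequality $z^{-d/2}e^{-c/z}\le Cz$ gives
$$\hat f^{-i}_{n,H}(X_i)\le C\mu^{-d/2}e^{-c/\mu}+Cr^{-1}\lambda^{-d/2}e^{-c/\lambda}\le C\lambda/r.$$
The other factors with $i<n$ are at most $C\lambda^{-d/2}/r$, and the last factor is at most $Cr^{1+d/2}\lambda^{-d/2}$. Thus
$$P(H)\le Cr^{2+d/2-n}\lambda^{\,n-1-2d-(2d+1)d/2}\le C\lambda\,P(I_d/r).$$
Every maximizer therefore has $r\mu\ge c$. By (1.3), $M_n(\hat H_n)\ge c/r$. Integrating over $X_n$ shows that the conditional risk is infinite. ∎

#### A.2.2. Proof of Theorem 2.3

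The quantities $\omega_H$, $T_n$ and $V_n$ are defined before Lemma C.3. Put $a_n=n^{1/\alpha}$.

Daniels (1945) showed that, for $A\ge1$, the $j$th smallest of $n$ independent uniform variables is at least $j/(An)$ for all $j$ with probability $1-1/A$. With at least this probability, $R_{(j)}\ge\{j/(AC_*n)\}^{1/\alpha}$ for all $j$. On that event, for all $H$,
$$T_n(H)\le\frac1n\sum_jR_j^{-3/2}\|H\|^{-1/2}\le C_A\frac{a_n}n\Big(\frac{a_n}{\|H\|}\Big)^{1/2}.\tag{A.3}$$
The lower bound in the hypothesis gives $a_n/V_n=\mathcal O_{\mathsf P}(1)$. Since $a_n\ge n$, inequality (C.4) shows that $T_n(\hat H_n)\ge\delta a_n/n$ with asymptotic probability arbitrarily close to one, if $\delta$ is small. Together with (A.3), this proves (a).

On the same event, $b\le\varepsilon a_n$ implies
$$T_n(H)\le1+C_A\frac{a_n}n\sum_{j\ge1}\min\{\sqrt\varepsilon\,j^{-1/(2\alpha)},\,j^{-1/\alpha}\}.$$
If $\alpha<1$, the series tends to zero with $\varepsilon$, and $a_n/n\to\infty$. This proves (b).

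Now let $\alpha=1$, so that $\mathsf E(R^{-1/2})<\infty$. The upper bound in (c) follows from (a) and (1.3). For the lower bound, put $\rho=c_*/(2C_*)$ and take $\varepsilon<1/(2C_*)$. Let $E_i$ be the event that:

- $\|X_i\|\le N$ and $\rho\varepsilon/n<R_i\le\varepsilon/n$;
- for every $j$, the $j$th smallest of the other first coordinates is at least $j/(2C_*n)$.

These events are disjoint, and each has probability at least $c_*\varepsilon/(4n)$ for large $n$. On their union, $V_n/n\ge1/\{\varepsilon(1+N)\}$.

One has $\omega_H(x)\le1+w_b(x_1)$, where $w_b(r)=\min(b^{1/2}r^{-1/2},\,b^{-1/2}r^{-3/2})$ is decreasing and has integral $4$. Hence, on the same union,
$$\sup_{H:\,b\le\varepsilon n}T_n(H)\le1+\rho^{-1/2}+8C_*.$$
This bound is free of $\varepsilon$. For small $\varepsilon$, inequality (C.4) therefore forces $\hat b_n>\varepsilon n$ on an event of probability at least $c_*\varepsilon/4-o(1)$. The error bound follows from (1.3). ∎

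#### A.2.3. Proof of Theorem 2.4

If $J=\infty$, the second Borel–Cantelli lemma gives $\limsup_nV_n/n=\infty$ a.s. Since $T_n\le M_n$, part (a) follows from (C.4) and (1.3).

If $J<\infty$, then, for each $B>0$, a.s.,
$$\limsup_n\sup_{\|H\|\ge B}T_n(H)\le\mathsf E\{R^{-1}(1+\|X\|^2+BR)^{-1/2}\}.$$
The right-hand side tends to zero as $B\to\infty$. By Lemma C.3 with $\delta$ small, there is a nonrandom $B$ such that eventually $\mathrm{LCV}_n(H)\le L(I_d)-1$ whenever $\|H\|\ge B$. By Lemma C.4, $\|\hat H_n\|<B$ eventually.

Finally, $\{\mathsf E(R^{-1/2})\}^2\le J\,\mathsf E(1+\|X\|)<\infty$, so (1.3) bounds the error. ∎

## Appendix B. Proofs of the results on remedies

### B.1. Proof of Proposition 3.1

Lemma C.4 gives $\liminf_n\mathrm{LCV}_n(\hat H_n)\ge L^*$ a.s. Letting $\delta\downarrow0$ in (C.3) yields $\liminf_nM_n(\hat H_n)\ge e^{L^*-\mathcal E}$, which proves (3.1).

In the example, take $H=I_d/\varepsilon$. For $\xi$ in the support of $f$ and $x$ in the support of its second component, (1.1) gives $k_H(\xi,x)\ge c\,\xi_1/\varepsilon$. Hence
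$$L(H)\ge\ln(1/\varepsilon)+\mathsf E\ln R-C\ge(1-a)\ln(1/\varepsilon)-C.$$
Convexity of $z\ln z$ gives $\mathcal E\le\int g\ln g+a\ln(1/\varepsilon)$. Subtracting proves the claim. ∎

### B.2. Proof of Theorem 3.2

A maximizer exists by (C.1), because $M_n$ is continuous and positive. The inequality $\ln(\delta+z)\le2(\sqrt\delta+\sqrt z-1)$ and Lemma C.2 give, a.s. and uniformly in $H$,
$$\mathrm{LCV}_n(H)-M_n(H)\le\mathcal E-1+2\sqrt\delta-\int\big(\hat f_{n,H}^{1/2}-f^{1/2}\big)^2+o(1).$$
By Lemma C.4 and (1.3), the lower limit of the maximum of the left-hand side is at least $L(h^2I_d)-1-h\,\mathsf E(R^{-1/2})$, for every $h>0$. Letting $h\downarrow0$ shows that it is at least $\mathcal E-1$. Letting $\delta\downarrow0$ then shows that the square root of $\hat f_{n,\tilde H_n}$ converges to $\sqrt f$ in $L^2$, a.s. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C. Technical lemmas

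### C.1. Range of the bandwidth

Call a sequence of index pairs $(i_l,j_l)_{l\le d}$ in $\{1,\dots,n\}$ *admissible* if $i_l\notin\{i_1,j_1,\dots,i_{l-1},j_{l-1},j_l\}$ for every $l$. Let $\sqrt d\,\sigma_n$ be the minimum, over admissible sequences, of the smallest singular value of the matrix with rows $(X_{i_l}-X_{j_l})^\top$.

**Lemma C.1.** *Let $n\ge2d$.*

*(a) Almost surely, $\sigma_n>0$ and $\mathrm{LCV}_n$ attains its maximum. For every unit vector $v$, all but at most $2d-2$ indices $i$ satisfy $\min_{j\ne i}|v^\top(X_i-X_j)|\ge\sigma_n$.*

*(b) Under (A), there is a constant $K$ such that, a.s. for large $n$, one has $\|X_i\|\le n$, $R_i\ge n^{-K}$ and $f(X_i)\ge n^{-K}$ for all $i\le n$. Moreover, with $\mathcal K_n=\{H:n^{-K}I_d\preceq H\preceq n^KI_d\}$,*
$$\sup_{H\notin\mathcal K_n}\mathrm{LCV}_n(H)\to-\infty\quad\text{a.s.}$$

*Proof.* Given the other observations, $X_{i_l}$ has a density. Each row therefore lies a.s. outside the span of the preceding rows, and $\sigma_n>0$. If $2d-1$ indices violated the separation property, one could choose an admissible sequence, pair by pair, with $|v^\top(X_{i_l}-X_{j_l})|<\sigma_n$ for all $l$. This would contradict the definition of $\sigma_n$.

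Apply the separation property to an eigenvector for the smallest eigenvalue $\mu$ of $H$. At least one index is separated, so (1.1) gives
$$\mathrm{LCV}_n(H)\le\ln\frac{\max_iR_i}{\min_iR_i^{1+d/2}}-\frac12\ln(\mu^{d-1}\|H\|)-\frac{\sigma_n^2}{2n\mu\max_iR_i}.\tag{C.1}$$
This tends to $-\infty$ as $H$ leaves every compact subset of $\mathcal S^d_{++}$, which proves (a).

The three bounds on the observations in (b) follow from the Borel–Cantelli lemma. For the last one, use $\mathsf P\{f(X)<\eta,\ \|X\|\le n\}\le(2n)^d\eta$.

By Hölder's inequality, the intersection of a slab of width $2\eta$ with the ball of radius $n$ has probability at most $C(\eta n^{d-1})^{1-1/q}$. There are at most $n^{2d}$ admissible sequences. So, a.s. for large $n$, every row is at distance at least $n^{-C}$ from the span of its predecessors. The determinants are then at least $n^{-dC}$ in absolute value, and the norms are at most $2n\sqrt d$. Thus $\sigma_n\ge n^{-K'}$ for some $K'$.

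The right-hand side of (C.1) now tends to $-\infty$ uniformly over $\mu\le n^{-2K'-3}$. It also does so over the remaining matrices with $\|H\|>n^K$, if $K$ is large. ∎

### C.2. A uniform bound on the leave-one-out score

**Lemma C.2.** *Assume (A), and fix $\delta\in(0,1)$. Almost surely, uniformly in $H\in\mathcal S^d_{++}$,*
$$\mathrm{LCV}_n(H)\le\mathcal E+\int_{\{f>0\}}f\ln(\delta+\hat f_{n,H}/f)+o(1).\tag{C.2}$$
*In particular, by Jensen's inequality,*
$$\mathrm{LCV}_n(H)\le\mathcal E+\ln\{\delta+M_n(H)\}+o(1).\tag{C.3}$$

*Proof.* The integral is at least $\ln\delta$, so only $H\in\mathcal K_n$ need be considered. Put $\gamma=n^{-K-1}$. Rounding the entries of $H$ and adding $\gamma n^{-K}I_d/2$ produces a matrix $H'$ with $H\preceq H'\preceq(1+\gamma)H$. It ranges over a deterministic set $\mathcal G_n$ whose size is polynomial in $n$.

By (1.4), $\mathrm{LCV}_n(H)\le\mathrm{LCV}_n(H')+d\gamma/2$. Also, $(1+\gamma)^{d/2}\hat f_{n,H'}-\hat f_{n,H}$ is nonnegative, and $m\{(1+\gamma)v\}\le\sqrt{1+\gamma}\,m(v)$. Hence
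$$\int(\hat f_{n,H'}-\hat f_{n,H})_+\le C\gamma M_n(H)\le C/n.$$
Replacing $H$ by $H'$ therefore increases the integral in (C.2) by at most $C/(n\delta)$. It suffices to treat $H\in\mathcal G_n$.

Let $\ell(z)=\min\{\ln(\delta+z),\,C\ln n\}$, whose range has length $D=\mathcal O(\ln n)$. If $C$ is large, Lemma C.1(b) gives, a.s. for large $n$ and all $H\in\mathcal G_n$,
$$\mathrm{LCV}_n(H)-\frac1n\sum_i\ln f(X_i)\le Y_H,\qquad Y_H=\frac1n\sum_i\ell\{\hat f^{-i}_{n,H}(X_i)/f(X_i)\}.$$
For $u\in[0,1]$, one has $\ell(z)-\ell\{(1-u)z\}\le\min\{D,\,u/(1-u)\}\le(1+D)u$.

Next, leaving out one observation is compared with holding out a block, an idea that goes back to Devroye and Wagner (1979). Let $B$ be an independent, uniformly chosen subset of $\{1,\dots,n\}$ of size $s=\lceil\sqrt n\,\rceil$. Define
$$g_B=\frac1n\sum_{j\notin B}k_H(\cdot,X_j),\qquad\Delta_B=\frac1s\sum_{i\in B}\ell\{g_B(X_i)/f(X_i)\}-\int f\,\ell(g_B/f).$$
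Given the data and the event $\{i\in B\}$, one has $g_B(X_i)=(1-u)\hat f^{-i}_{n,H}(X_i)$, where $u\in[0,1]$ has mean $s/n$. Average over $B$ and use $g_B\le\hat f_{n,H}$ to obtain
$$Y_H\le\int f\ln(\delta+\hat f_{n,H}/f)+\mathsf E_B(\Delta_B)+(1+D)s/n.$$

For fixed $B$, the function $g_B$ is independent of $(X_i)_{i\in B}$. Hoeffding's lemma gives $\mathsf E(e^{t\Delta_B})\le e^{t^2D^2/(8s)}$. By Jensen's inequality, the same bound holds with $\mathsf E_B(\Delta_B)$ in place of $\Delta_B$. Thus, for $\eta>0$,
$$\mathsf P\{\mathsf E_B(\Delta_B)>\eta\}\le e^{-2s\eta^2/D^2}.$$
These bounds are summable over $H\in\mathcal G_n$ and over $n$. The Borel–Cantelli lemma and the strong law for $\ln f(X_i)$ complete the proof. ∎

### C.3. Bounds in terms of the boundary observations

Define
$$\omega_H(x)=\min\Big\{m(b/x_1),\ x_1^{-1}(1+\|x\|^2+x_1\|H\|)^{-1/2}\Big\},$$
$$T_n(H)=\frac1n\sum_{j=1}^n\omega_H(X_j),\qquad V_n=\max_{j\le n}\frac1{R_j(1+\|X_j\|)}.$$

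**Lemma C.3.** *Under (A), there is a constant $C_0$ such that, for each $\delta\in(0,1)$, a.s. for large $n$ and all $H$,*
$$\mathrm{LCV}_n(H)\le C_0+\ln\{\delta+T_n(H)\},\qquad\mathrm{LCV}_n(\hat H_n)\ge\ln(V_n/n)-C_0.$$
*Consequently,*
$$V_n/n\le e^{2C_0}\{\delta+T_n(\hat H_n)\}.\tag{C.4}$$

*Proof.* Put $w(\xi)=e^{-\|\xi\|^2}$ and $\nu=1+x_1\|H\|$. Since $\xi_1w(\xi)\le e^{-\|\xi\|^2/2}$, a Gaussian convolution gives
$$\int_{\mathcal H}w(\xi)k_H(\xi,x)\,\mathrm d\xi\le x_1^{-1}\nu^{-1/2}e^{-\|x\|^2/(2\nu)}\le x_1^{-1}(\nu+\|x\|^2)^{-1/2}.$$
As $w\le1$, the integral is also at most $m(b/x_1)$. Hence
$$\int w\hat f_{n,H}\le T_n(H).\tag{C.5}$$
By Jensen's inequality, the integral in (C.2) is at most $\mathsf E\|X\|^2+\ln(\delta+\int w\hat f_{n,H})$. This proves the upper bound.

For the lower bound, let $j$ attain $V_n$, and take $H=(I_d+X_jX_j^\top)/R_j$. For $i\ne j$, keeping only the term of $X_j$ gives
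$$\hat f^{-i}_{n,H}(X_i)\ge(V_n/n)\,R_i\,(2\pi)^{-d/2}e^{-\|X_i\|^2-1}.$$
For $i=j$, keep the term of some $l\in\{1,2\}\setminus\{j\}$. Then
$$\ln\hat f^{-j}_{n,H}(X_j)\ge-\mathcal O(\ln n)-R_j(1+\|X_l\|^2)/R_l=-o(n)\quad\text{a.s.},$$
because $\max_{i\le n}R_i=o(n)$. Finally, $|\ln V_n|=\mathcal O(\ln n)$ by Lemma C.1(b). Averaging the logarithms and applying the strong law proves the claim. ∎

### C.4. Fixed bandwidths

**Lemma C.4.** *Under (A), for every $H$, the value $L(H)$ is finite and $\liminf_n\mathrm{LCV}_n(H)\ge L(H)$ a.s. Moreover, $\liminf_{h\downarrow0}L(h^2I_d)\ge\mathcal E$.*

*Proof.* A fixed compact subset of $\mathcal H$ with positive probability eventually contains a fixed positive fraction of the sample. So $\bar f_H(\xi)$ and, for large $n$, all $\hat f^{-i}_{n,H}(\xi)$ are at least $c\,\xi_1e^{-C\|\xi\|^2}$. Treating $x_1\ge\xi_1/2$ and $x_1<\xi_1/2$ separately in (1.1) also gives $\bar f_H(\xi)\le C(1+\xi_1^{-d-1})$. Hence $L(H)$ is finite.

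For a compact $Q\subset\mathcal H$, the kernel is uniformly continuous on $Q\times Q$. The uniform strong law gives, a.s.,
$$\liminf_n\mathrm{LCV}_n(H)\ge\int_Qf(\xi)\ln\Big\{\int_Qk_H(\xi,x)f(x)\,\mathrm dx\Big\}\mathrm d\xi+\int_{\mathcal H\setminus Q}f(\xi)\ln\big(c\,\xi_1e^{-C\|\xi\|^2}\big)\,\mathrm d\xi.$$
Letting $Q\uparrow\mathcal H$ proves the first assertion.

Now take $H=h^2I_d$ with $h\le1$. As $h\downarrow0$, one has $\int k_H(\cdot,x)g(x)\,\mathrm dx\to g$ in $L^1$ for continuous $g$ with compact support in $\mathcal H$. By (1.3), this extends to integrable $g$ with compact support in $\mathcal H$. Taking $g=f\mathbf 1_Q$ and then $Q\uparrow\mathcal H$ shows that $\int(f-\bar f_H)_+\to0$. By Fatou's lemma, it remains to show that the negative parts of $\ln\bar f_H(X)$ are uniformly integrable.

For $N\ge1$, let $Q_N=\{x:\|x\|\le N,\ x_1\ge1/N\}$, and partition $\mathbb R^d$ into cubes of side $h/\sqrt N$. If $\xi,x\in Q_N$ lie in the same cube $\Gamma$, then $k_H(\xi,x)\ge cN^{-d-2}/\mathrm{vol}(\Gamma)$. So, if $\bar f_H\le\eta$ somewhere in $\Gamma\cap Q_N$, that set has probability at most $C\eta N^{d+2}\,\mathrm{vol}(\Gamma)$. Summing over the cubes gives
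$$\mathsf P\{\bar f_H(X)\le\eta\}\le C\eta N^{2d+2}+\mathsf P(X\notin Q_N)\le C\eta N^{2d+2}+CN^{-c}.$$
For $\eta<1$, the choice $N=\eta^{-1/(4d+4)}$ bounds this by a constant times a positive power of $\eta$, uniformly in $h$. Uniform integrability follows. ∎
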